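\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\BB{\mathbb{B}}
\newcommand\DD{\mathbb{D}}
\newcommand\KK{\mathbb{K}}
\newcommand\Id{\mathbf{I}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\cM{\mathcal{M}}
\newcommand\cU{\mathcal{U}}
\newcommand\Haus{{\sf Haus}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Probability that Mode Clustering\\
Finds the Wrong Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode clustering returns one cluster for each local mode of a kernel density
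estimator. Chen, Genovese and Wasserman bounded the probability of a wrong
number of modes by $A\exp(-Cnh^{d+4})$, with unspecified constants.
We count modes in a compact region of positive density, in any dimension and
for any bandwidth with $h\to0$ and $nh^{d+4}\to\infty$, and we obtain
(i)~the exact exponent, in closed form,
(ii)~the error probability itself, up to a factor $1+o(1)$, and
(iii)~the probability of a large Hausdorff error, to the same precision.
For the Gaussian kernel we also find the exact exponent when modes are counted
in the whole space and the density vanishes at the edge of its support like a
power $\gamma>2$ of the distance. The speed is then $nh^{d+\max(4,\gamma)}$,
so the earlier bound fails when $\gamma>4$.
\end{abstract}

\section{Introduction}

Mode clustering estimates a density, locates the local modes of the estimate,
and assigns each observation to a mode by gradient ascent. The user does not
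supply the number of clusters. It is the number $\hat k_n$ of modes of the
estimate, and the most basic question about the method is how often $\hat k_n$
differs from the true number $k$.

For a kernel density estimator with bandwidth $h$ in $\R^d$, the main theorem
of \citet{CGW} states that
\begin{equation}\label{eq:CGW}
\PP(\hat k_n\ne k)\le Ae^{-Cnh^{d+4}}
\end{equation}
for some constants $A,C>0$. This leaves three questions. First, is the speed
$nh^{d+4}$ right, and what is the best $C$? Second, what is the actual size of
the probability? Third, what happens where the density is close to zero?
With $N=nh^{d+4}$, our answers are as follows.
\begin{enumerate}
\item In a compact region of positive density,
$\PP(\hat k_n\ne k)=e^{-(I+o(1))N}$, where $I$ is an explicit function of the
kernel and of the heights and Hessians of the density at its critical points.
Saddle points and local minima enter as well as modes. We need two derivatives
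of the density instead of three, and no covering number condition on the kernel.
\item For a kernel with five derivatives we give an asymptotic equivalent of
$\PP(\hat k_n\ne k)$, with no further restriction on the bandwidth or the
density. Generically it is a finite sum of terms
$a_cN^{-r(r+5)/4}e^{-NI_c(h)}$, one for each critical point $c$, with an
explicit constant $a_c$ and an integer $r$ determined by the Hessian.
\item If the density vanishes to order $\gamma>2$ at the edge of its support
and the kernel is Gaussian, the edge is negligible for $\gamma<4$ and dominant
for $\gamma>4$. We find the exact exponent in all cases. It shows that
\eqref{eq:CGW} needs a hypothesis beyond those under which it was stated.
\end{enumerate}

\medskip
\emph{Related Work}. The expected number of modes of a kernel density estimator
was studied by \citet{MMF} and \citet{Mammen} on the line and by \citet{KM} in
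higher dimensions. These papers identify $N\asymp1$ as the critical regime.
\citet{GRS} count the expected number of modes, tails included, for Gaussian
data on the line. We work in the regime $N\to\infty$, where the error
probability vanishes and must be found with small \emph{relative} error.
Besides \eqref{eq:CGW}, the closest results we know in this regime are
one-dimensional. \citet{HO} show that the error probability is
$O(n^{-\lambda})$ for every $\lambda$ when $N$ grows polynomially.
\citet{Riedel} uses the zero-crossing formula for Gaussian processes to show
that, for kernel smoothers, the formula of \citet{MMF} for the expected number
of false zeros stays valid as this number tends to zero. For density
estimators, Theorem~\ref{thm:exact} shows that the Gaussian formula needs a
correction once $nh^{d+6}$ does not tend to zero. Large and moderate deviations
of kernel estimators and their derivatives, pointwise and in supremum norm, are
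treated by \citet{MPW}. It is well known that sparse regions produce spurious
modes; see \citet{HY}. Other ways of estimating or testing several modes are
given by \citet{DK}, \citet{GPVW} and \citet{Henneuse}.

Our proofs borrow exponential tilting from \citet{BR} and the Fourier approach
to local limit theorems from \citet{Stone}. The principle that a small
probability is close to an expected number of critical points, computed by the
Kac--Rice formula, comes from the theory of Gaussian fields \citep{TTA,AW}.
The new steps are the solution of the variational problem for an extra mode,
the geometry of its minimizers, and a Kac--Rice computation with vanishing
relative error for the non-Gaussian field at hand.

\medskip
\emph{Outline}. Section~\ref{sec:review} sets up the problem.
Section~\ref{sec:exponent} gives the exponent and Section~\ref{sec:exact} the
asymptotic equivalent. Section~\ref{sec:boundary} treats the edge of the
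support. All proofs are in the appendix.

\section{Review of Mode Estimation}\label{sec:review}

Let $X_1,\dots,X_n$ be independent with a bounded density $p$ on $\R^d$. The
kernel density estimator and its mean are
\[
\hat p_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad
p_h(x)=\E\hat p_n(x).
\]
Throughout, $h=h_n$ is deterministic, and
\[
h\to0,\qquad N=nh^{d+4}\to\infty .
\]
The second condition is also what makes the bound \eqref{eq:CGW} tend to zero.

Fix a compact set $\DD\subset\R^d$. Let $\cM$ and $\hat\cM_n$ be the sets of
local maxima of $p$ and of $\hat p_n$ that lie in $\DD$, and let $k$ and
$\hat k_n$ be their cardinalities. Let $\cC$ be the set of all critical points
of $p$ in $\DD$. We use the following assumptions.
\begin{itemize}
\item[(K$_m$)] The kernel $K$ is radial, integrates to one and is of class
$C^m$. For $0\le j\le m$, $\nabla^jK$ is bounded and
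$\int|y|^2|\nabla^jK(y)|\,dy<\infty$.
\item[(P)] The density $p$ is positive and $C^2$ in a neighborhood of $\DD$.
The points of $\cC$ are nondegenerate and interior to $\DD$, and $k\ge1$.
\end{itemize}
Condition (K$_3$) is the smoothness condition (K1) of \citet{CGW}, except that
$K$ may take negative values. Nondegeneracy is their standing Morse assumption.
Besides \eqref{eq:CGW}, their theorem gives the Hausdorff rate
$\Haus(\hat\cM_n,\cM)=O(h^2)+O_P((nh^{d+2})^{-1/2})$ when $p$ has three bounded
continuous derivatives.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\BB_R$ for the closed ball of
radius $R$ about the origin. For symmetric matrices, $\ip WA=\tr(WA)$, and
$\preceq$, $\prec$ denote the semidefinite and definite orders. Two constants
of the kernel will appear:
\[
\nu=\int(\partial_1K)^2,\qquad \kappa=\frac13\int(\partial_1^2K)^2 .
\]

\section{The Error Exponent}\label{sec:exponent}

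Fix $c\in\cC$ and put $\sigma^2=\kappa p(c)$. Let $H=\nabla^2p(c)$ have
eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors
$u_1,\dots,u_d$. We attach to $c$ a rank $r$ and a level $\tau$. If $c$ is a
mode, set $r=1$ and $\tau=\lambda_1/3$. Otherwise, let $\tau$ be the unique
positive solution of
\[
2\tau=\sum_{i=1}^d(\lambda_i-\tau)_+
\]
and let $r\ge1$ be the number of eigenvalues larger than $\tau$. In both cases
$\tau=(\lambda_1+\dots+\lambda_r)/(r+2)$. Define
\begin{equation}\label{eq:I}
I_c=\frac1{4\kappa p(c)}\bigg\{\sum_{i=1}^r\lambda_i^2
-\frac1{r+2}\Big(\sum_{i=1}^r\lambda_i\Big)^2\bigg\}>0,
\qquad I=\min_{c\in\cC}I_c .
\end{equation}
When $r=1$ this is $I_c=\lambda_1^2/(6\kappa p(c))$.

\begin{thm}[Exact Exponent]\label{thm:exponent}
Assume {\rm(K$_3$)} and {\rm(P)}.
\begin{enumerate}
\item (Number of modes)
\[
\frac1N\log\PP(\hat k_n\ne k)\to-I,\qquad
\frac1N\log\PP(\hat k_n<k)\to-\infty .
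\]
\item (Locations) $\Haus(\hat\cM_n,\cM)=o(h)+O_P((nh^{d+2})^{-1/2})$. If $p$
has three bounded continuous derivatives, $o(h)$ may be replaced by $O(h^2)$.
\end{enumerate}
\end{thm}

Thus, for modes in $\DD$, inequality \eqref{eq:CGW} holds for all large $n$ if
$C<I$, and fails for all large $n$ if $C>I$. The second part records that the
known location rate survives under the present assumptions. As an example, the
Gaussian kernel has $\kappa=(4\pi)^{-d/2}/4$, so for standard normal data
$I=\frac23\,2^{d/2}$.

Formula \eqref{eq:I} has a simple reading. The cheapest way to split a mode is
to remove its weakest curvature. To turn a saddle or a minimum into a mode, all
positive curvatures must be removed. The errors in the diagonal entries of the
estimated Hessian are positively correlated, so pushing the top $r$ eigenvalues
down to zero lowers every other eigenvalue by $\tau$ at no extra cost.

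\section{The Exact Error Probability}\label{sec:exact}

An error near $c$ requires a critical point of $\hat p_n$ whose Hessian lies in
\[
\cA_c=\begin{cases}
\{A:\lambda_{\max}(A)\ge0\}&\text{if }c\in\cM,\\
\{A:\lambda_{\max}(A)\le0\}&\text{if }c\in\cC\setminus\cM .
\end{cases}
\]
We identify a pair $(g,A)$, consisting of a vector and a symmetric matrix, with
a point of $\R^q$, $q=d(d+3)/2$, through $g$ and the entries $A_{ij}$,
$i\le j$. Accordingly $dA=\prod_{i\le j}dA_{ij}$. Let
$\psi=(\nabla K,\nabla^2K)$ and $\Sigma=p(c)\int\psi\psi^T$. We show in the
appendix that
\begin{equation}\label{eq:det}
\det\Sigma=(\nu p(c))^d\,\sigma^{d(d+1)}\,2^{d-1}(d+2).
\end{equation}
The normalized cumulant function of the estimated gradient and Hessian at
$c+ht$, and its Legendre transform, are
\[
L_h(t,\theta)=\frac1{h^{d+4}}\log\E\exp\Big\{h^2\,\theta\cdot
\psi\Big(t-\frac{X_1-c}h\Big)\Big\},\qquad
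L_h^*(t,z)=\sup_{\theta\in\R^q}\{\theta\cdot z-L_h(t,\theta)\}.
\]
Put $J_h(t,A)=L_h^*(t,(0,A))$ and
\begin{align*}
I_c(h)&=\min\{J_h(t,A):t\in\BB_1,\ A\in\cA_c\},\\
\Pi_c&=\frac{(N/2\pi)^{q/2}}{\sqrt{\det\Sigma}}
\int_{\BB_1}\int_{\cA_c}|\det A|\,e^{-NJ_h(t,A)}\,dA\,dt .
\end{align*}
Call $c$ \emph{simple} if $r=d$ or $\lambda_{r+1}<\min(\lambda_r,\tau)$. For a
mode this says that $\lambda_1$ is not repeated. For any other critical point
it says that $\tau$ is not an eigenvalue. For simple $c$, define
\begin{align*}
a_c&=b_r\,\frac{\sigma^{r(r+5)/2}}{|\det H|}\;
\frac{\prod_{j>r}(\tau-\lambda_j)^{(r+2)/2}}
{\prod_{i\le r}|\lambda_i-\tau|^{(r+3)/2}\;
\prod_{i\le r<j}(\lambda_i-\lambda_j)^{1/2}},\\
b_r&=\frac{2^{(r+1)(r+2)/4}}{\pi^{r/2}\sqrt{r+2}}
\prod_{j=1}^r\Gamma\Big(\frac{j+3}2\Big).
\end{align*}

\begin{thm}[Exact Error Probability]\label{thm:exact}
Assume {\rm(K$_5$)} and {\rm(P)}.
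\begin{enumerate}
\item (Asymptotic equivalent)
\[
\PP(\hat k_n\ne k)\sim\PP(\hat k_n=k+1)\sim\sum_{c\in\cC}\Pi_c .
\]
If $\cC\ne\cM$ and $\epsilon_0>0$ is smaller than every distance between two
points of $\cC$, then
\[
\PP\big(\Haus(\hat\cM_n,\cM)>\epsilon_0\big)\sim\sum_{c\in\cC\setminus\cM}\Pi_c .
\]
\item (Closed form) We have $I_c(h)\to I_c$, and if $c$ is simple,
\[
\Pi_c\sim a_c\,N^{-r(r+5)/4}\,e^{-NI_c(h)} .
\]
\item (Second order) If $c$ is simple, $p$ is $C^4$ near $c$, and
$\int|y|^4|\nabla^jK|<\infty$ for $j\le2$, then
$I_c(h)=I_c+\beta_ch^2+o(h^2)$, with $\beta_c$ given by \eqref{eq:beta} below.
\end{enumerate}
\end{thm}

The idea is that, conditionally on an error, the rescaled estimator is close to
an explicit profile. Near that profile there can be only one critical point
with Hessian in $\cA_c$. So the error probability is equivalent to the expected
number of such points, which is $\Pi_c$ to first order.

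\subsection{Bandwidths of Reference Order}

To state the constant $\beta_c$, let
\begin{equation}\label{eq:W}
W=\frac1{2\sigma^2}\sum_{i\le r}(\tau-\lambda_i)u_iu_i^T,\qquad
A^*=\sum_{i>r}(\lambda_i-\tau)u_iu_i^T,\qquad w=\ip W{\nabla^2K}.
\end{equation}
With $\mu_2=\int y_1^2K$, $b=\frac{\mu_2}2\nabla\Delta p(c)$ and
$e=\nabla\ip W{\nabla^2p}(c)$, put
\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_c&=e^TH^{-1}b-\frac{\nu p(c)}2|H^{-1}e|^2-\beta_c',\\
\beta_c'&=\frac{\mu_2}2\ip W{\nabla^2\Delta p(c)}
+\frac14\int w(y)^2\,y^THy\,dy+\frac{p(c)}6\int w^3 .
\end{aligned}
\end{equation}
\citet{CGW} recommend a bandwidth of order $n^{-1/(d+6)}$. Let
$h=h_0n^{-1/(d+6)}$ with $h_0$ fixed, so that $Nh^2=h_0^{d+6}$. If the
conditions of part 3 hold at the points with $I_c=I$, Theorem~\ref{thm:exact}
becomes fully explicit:
\[
\PP(\hat k_n\ne k)\sim e^{-IN}\sum_{c:\,I_c=I}
a_c\,e^{-\beta_ch_0^{d+6}}N^{-r(r+5)/4},\qquad N=h_0^{d+4}n^{2/(d+6)},
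\]
where $r$ is the rank attached to $c$.

\medskip
{\bf Remark.} When $r=1$ the power of $N$ is $-3/2$ in every dimension, and
\[
a_c=\frac1{\sqrt{2\pi}\,(2I_c)^{3/2}}\prod_{j=2}^d
\frac{(\lambda_1/3-\lambda_j)^{3/2}}{|\lambda_j|\,(\lambda_1-\lambda_j)^{1/2}} .
\]
For $d=1$, the Gaussian formula for the expected number of extra modes
\citep{MMF,Riedel} is $\phi(x)/x+\Phi(x)-1\sim\phi(x)/x^3$, with $x^2=2I_cN$.
Under the conditions of part 3, this agrees with $\Pi_c$ when $nh^7\to0$.
At the reference order it misses the factor $e^{-\beta_ch_0^7}$, which comes
from bias, varying variance and skewness.

\section{Modes near the Edge of the Support}\label{sec:boundary}

We now count modes in all of $\R^d$. The answer depends on how fast $p$
vanishes.
\begin{itemize}
\item[(B)] $p=\rho_+^\gamma$ for some $\gamma>2$ and $\rho\in C^1(\R^d)$. The
set $\KK=\{\rho\ge0\}$ is compact, and $\nabla\rho\ne0$ on
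$\partial\KK=\{\rho=0\}$. In the interior of $\KK$, $p$ is $C^2$ with
nondegenerate critical points.
\end{itemize}
Here $\cC$, $\cM$, $k$ and $I$ refer to the interior of $\KK$. With $e_1$ the
first coordinate vector, define
\begin{equation}\label{eq:j}
j_\gamma=\inf_{s>0}\ \inf_{A\preceq0}\ \sup_{\theta\in\R^q}
\Big\{\theta\cdot(0,A)-\int\big(e^{\theta\cdot\psi(se_1-y)}-1\big)
(y_1)_+^\gamma\,dy\Big\}
\end{equation}
and $I_\partial=j_\gamma\min_{\partial\KK}|\nabla\rho|^\gamma$.

\begin{thm}[Counting in the Whole Space]\label{thm:boundary}
Let $K$ be the standard Gaussian kernel and assume {\rm(B)}. Let $\hat\cM_n$ be
the set of all local maxima of $\hat p_n$ and $\hat k_n$ their number. Suppose
that $nh^{d+\gamma}/\log(1/h)\to\infty$, which is automatic for $\gamma<4$.
Then $0<I_\partial<\infty$ and
\[
-\log\PP(\hat k_n\ne k)\sim\min\{I\,nh^{d+4},\ I_\partial\,nh^{d+\gamma}\}.
\]
If $\gamma<4$, the conclusions of Theorems \ref{thm:exponent} and
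\ref{thm:exact} hold for this $\hat\cM_n$ and $\hat k_n$.
\end{thm}

{\bf Remark.} Take $p(x)\propto(1-|x|^2)_+^5$. This density has three bounded
continuous derivatives and satisfies conditions (M1) and (M2) of \citet{CGW}.
It is Morse in the interior of its support, which is all that a compactly
supported density can be. With $h=n^{-1/(d+6)}$, Theorem~\ref{thm:boundary}
gives $-\log\PP(\hat k_n\ne k)\asymp n^{1/(d+6)}$, whereas \eqref{eq:CGW}
requires order $n^{2/(d+6)}$ at least. The difficulty is in Step 2 of their
proof. Condition (M2) excludes points that have a small gradient and a strongly
negative Hessian, but near the edge both the gradient and the Hessian are small.

\section{Conclusion}

We have replaced the bound \eqref{eq:CGW} by its exact exponent and, for smooth
kernels, by an asymptotic equivalent. Where the density is positive, a wrong
count almost always means exactly one extra mode, and the Hessians determine
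where it appears. For the Gaussian kernel, the edge of the support takes over
when the density vanishes faster than the fourth power of the distance.
Data-driven bandwidths, and the polynomial prefactor in the edge regime, are not
covered here.

\appendix
\section{Appendix: Proofs}

Below, $C$ and $c_0$ are positive constants that do not depend on $n$ and may
change from line to line. Inequalities are meant for large $n$. Fix
$R\ge4\sqrt d$, to be chosen large. For $c\in\cC$, put $Y_i=(X_i-c)/h$ and
\[
V_c(t)=\frac1h\nabla\hat p_n(c+ht)=\frac{h^2}N\sum_{i=1}^n\nabla K(t-Y_i),
\qquad t\in\BB_R .
\]
Then $\nabla V_c(t)=\nabla^2\hat p_n(c+ht)$. Under (K$_m$), with $m=3$ or
$m=5$, we view $V_c$ as an element of the Banach space $E$ of $C^{m-2}$
gradient fields on $\BB_R$. A \emph{wrong zero} of $v\in E$ is a point
$t\in\BB_R$ with $v(t)=0$ and $\nabla v(t)\in\cA_c$. The fields with a wrong
zero form a closed set $\cE_c\subset E$.

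We use the following form of the G\"artner--Ellis theorem
\citep[Corollary 4.6.14]{DZ}. Let $Z_n$ be random elements of a Banach space
that are exponentially tight at speed $s_n\to\infty$. Suppose that
$\Lambda(\ell)=\lim s_n^{-1}\log\E e^{s_n\ell(Z_n)}$ is finite and Gateaux
differentiable on the dual space. Then $Z_n$ satisfies the large deviation
principle (LDP) at speed $s_n$, and its convex good rate function is the
Legendre transform of $\Lambda$.

\subsection{The exponent}

\begin{lem}\label{lem:conc}
Let $g\in C^1(\R^d)$ have $g$ and $\nabla g$ bounded, and let $Y_i$ be i.i.d.
Suppose that $n\E\{g(t-Y_1)^2+|\nabla g(t-Y_1)|^2\}\le v$ for all $t$ in a unit
cube. Then the H\"older norm on this cube of
$S(t)=\sum_i\{g(t-Y_i)-\E g(t-Y_i)\}$ satisfies
\[
\PP(\|S\|_{C^{1/2}}>x)\le C\exp\{-c_0\min(x^2/v,x)\},
\]
where $C$ and $c_0$ depend only on $g$ and $d$.
\end{lem}

\begin{proof}
We may assume $y=\min(x^2/v,x)\ge1$. If $s,t$ are neighbors in the dyadic grid
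of mesh $2^{-j}$, the summands of $S(t)-S(s)$ are bounded by $C2^{-j}$ and have
total variance at most $4^{-j}v$. Bernstein's inequality gives
$\PP(|S(t)-S(s)|>2^{-j/2}x)\le2\exp(-c_02^{j/2}y)$. Likewise
$\PP(|S(t_0)|>x)\le2e^{-c_0y}$ at a corner $t_0$. There are $O(2^{jd})$ pairs
at level $j$, so these probabilities add up to at most $Ce^{-c_0y}$. If none of
the events occurs, dyadic chaining gives $\|S\|_{C^{1/2}}\le Cx$.
\end{proof}

By (P) we can fix $a>0$ such that $|\nabla p(x)|\ge2a\dist(x,\cC)$ on $\DD$,
and $(x-c)\cdot\nabla p(x)\le-2a|x-c|^2$ near each $c\in\cM$. Let $G_R$ be the
event that
\[
|\nabla\hat p_n(x)-\nabla p(x)|\le a\dist(x,\cC)\quad
\text{for all $x\in\DD$ with }\dist(x,\cC)\ge Rh .
\]

\begin{lem}\label{lem:loc}
The mean $\E V_c$ converges in $E$ to $t\mapsto Ht$. Also
$\PP(G_R^{\sf c})\le Ce^{-c_0R^2N}$, with $c_0$ independent of $R$.
\end{lem}

\begin{proof}
Using a cutoff, write $p=p_1+p_2$, where $p_1$ is $C^2$ with compact support
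and $p_2$ is bounded and vanishes near $\DD$. For $1\le j\le m-1$, the
contribution of $p_2$ to $h^{j-2}\nabla^jp_h$ on $\DD$ is at most
$Ch^{-2}\int_{|y|>c_0/h}|\nabla^jK|=o(1)$. For $j\ge2$ the contribution of
$p_1$ is $\int\nabla^{j-2}K(y)\otimes\nabla^2p_1(x-hy)\,dy$. It tends uniformly
on $\DD$ to $\nabla^2p$ if $j=2$, and to $0$ if $j>2$. For $j=1$, Taylor's
formula and $\int yK=0$ give $\sup_\DD|\nabla p_h-\nabla p|=o(h)$. The first
claim follows.

Tile $\R^d$ by cubes of side $h$. At most $Cj^d$ of those meeting $\DD$ have
distance to $\cC$ in $[jh,(j+1)h)$, and $j\le C/h$. If $G_R$ fails, then
$|\nabla\hat p_n-\nabla p_h|>ajh/2$ somewhere on such a cube with $j\ge R/2$.
Apply Lemma~\ref{lem:conc} with $v=Cnh^d$ and $x=c_0jnh^{d+2}$. Since
$j\le C/h$, both $x^2/v$ and $x$ are at least $c_0j^2N$. Hence
$\PP(G_R^{\sf c})\le C\sum_{j\ge R/2}j^de^{-c_0j^2N}$, which gives the second
claim.
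\end{proof}

On $G_R$, all critical points of $\hat p_n$ in $\DD$ lie inside the balls
$c+h\BB_R$. For $c\in\cM$, the field $V_c$ points strictly inward on
$\partial\BB_R$. So the ball around each true mode contains a local maximum of
$\hat p_n$. Moreover $-V_c$ has Brouwer degree one, so if all its zeros are
nondegenerate, then
\begin{equation}\label{eq:degree}
\sum_{t:\,V_c(t)=0}\operatorname{sign}\det(-\nabla V_c(t))=1 .
\end{equation}
If $V_c\notin\cE_c$, every term equals one and the zero is unique. For
$c\notin\cM$, any local maximum in the ball is a wrong zero. Therefore
\begin{equation}\label{eq:incl}
G_R\subset\{\hat k_n\ge k\},\qquad
G_R\cap\{\hat k_n\ne k\}\subset\bigcup_{c\in\cC}\{V_c\in\cE_c\}.
\end{equation}

\begin{lem}\label{lem:ldp}
The family $(V_c)_{c\in\cC}$ satisfies the LDP in $E^{\cC}$ at speed $N$, with
good rate function $\sum_c\cI_c(v_c)$, where
\[
\cI_c(v)=\min\Big\{\frac{\|f\|_2^2}{2p(c)}:\ f\in L^2(\R^d),\
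v(t)=Ht+(\nabla K*f)(t)\text{ on }\BB_R\Big\},\qquad\min\emptyset=\infty .
\]
\end{lem}

\begin{proof}
Lemma~\ref{lem:conc}, applied to the derivatives of $K$ of orders
$1,\dots,m-1$, shows that the $C^{m-2,1/2}$ norm of $V_c-\E V_c$ exceeds
$x\ge1$ with probability at most $Ce^{-c_0xN}$. With the Arzel\`a--Ascoli
theorem and Lemma~\ref{lem:loc}, this gives exponential tightness.

Any $\ell\in E^*$ is a sum of integrals of derivatives against finite measures.
So $g_\ell(y)=\ell(\nabla K(\cdot-y))$ is bounded and integrable, and
$\ell(\nabla K*f)=\int g_\ell f$. Given $(\ell_c)$, put
$F(x)=\sum_cg_{\ell_c}((x-c)/h)$. Since $h^2F\to0$ uniformly,
\[
\frac1N\log\E\exp\Big\{N\sum_c\ell_c(V_c-\E V_c)\Big\}
=\frac nN\log\E e^{h^2(F(X_1)-\E F(X_1))}
=\frac{1+o(1)}{2h^d}\operatorname{Var}F(X_1).
\]
This tends to $\frac12\sum_cp(c)\|g_{\ell_c}\|_2^2$. The cross terms vanish
because $p$ is bounded and two $L^2$ functions are being translated infinitely
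far apart. The limiting functional is therefore
$\sum_c\{\ell_c(H\cdot)+\frac12p(c)\|g_{\ell_c}\|_2^2\}$, which is finite and
Gateaux differentiable. It is the Legendre transform of $\sum_c\cI_c$. The
latter is convex, and its level sets are weakly compact, hence closed. By
convex duality it is the rate function.
\end{proof}

We next solve the variational problem. Write a linear functional
$\theta\in\R^q$ as $(\alpha,M)$, with $\theta\cdot(g,A)=\alpha\cdot g+\ip MA$.
Since $\nabla K$ is odd and $\nabla^2K$ is even, Plancherel's theorem and
rotation invariance give
\[
\theta^T\Sigma\theta=\nu p(c)|\alpha|^2+\sigma^2\{2\tr M^2+(\tr M)^2\}.
\]
So $\Sigma$ is block diagonal, with $\nu p(c)\Id$ for the gradient, $\sigma^2$
for each off-diagonal entry, and $\sigma^2(2\Id+\mathbf 1\mathbf 1^T)$ for the
diagonal entries. This proves \eqref{eq:det}. Define
\[
Q(B)=\sup_M\Big[\ip MB-\frac{\sigma^2}2\{2\tr M^2+(\tr M)^2\}\Big]
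=\frac1{4\sigma^2}\Big\{\tr B^2-\frac{(\tr B)^2}{d+2}\Big\}.
\]
The supremum is attained at $M$ exactly when $B=\sigma^2(2M+(\tr M)\Id)$.
The constraints $v(t)=0$, $\nabla v(t)=A$ say that
$(\psi*f)(t)=z:=(-Ht,A-H)$. Their unique solution of least norm is
$f(y)=p(c)\,(\Sigma^{-1}z)\cdot\psi(t-y)$. Hence the minimum of $\cI_c$ under
these constraints is
\begin{equation}\label{eq:J}
J(t,A)=\frac12z^T\Sigma^{-1}z=\frac{|Ht|^2}{2\nu p(c)}+Q(A-H).
\end{equation}

\begin{lem}\label{lem:var}
Let $W,A^*,w$ be as in \eqref{eq:W}. The minimum of $J$ on $\BB_R\times\cA_c$
is $I_c$, attained only at $(0,A^*)$. The minimum of $\cI_c$ on $\cE_c$ is
$I_c$, attained only at $v^*(t)=Ht+p(c)(\nabla K*w)(t)$. If $c$ is a mode, there
is one such minimizer for each choice of the top eigenvector $\pm u_1$.
The field $v^*$ is odd, and
\begin{equation}\label{eq:spec}
\nabla v^*(t)=A^*-\int\omega\omega^T\,(\omega^TW\omega)\,
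(1-\cos\omega\cdot t)\,\mathsf m(d\omega),
\end{equation}
where $\mathsf m$ is a measure with a positive density near the origin.
\end{lem}

\begin{proof}
From $(r+2)\tau=\sum_{i\le r}\lambda_i$ we get $\sigma^2\tr W=-\tau$, and so
$A^*-H=\sigma^2(2W+(\tr W)\Id)$. Also $\ip W{A^*}=0$. Thus
$Q(A^*-H)=-\frac12\ip WH=I_c$, and
\begin{equation}\label{eq:Qexp}
Q(A-H)=I_c+\ip WA+Q(A-A^*).
\end{equation}
In both cases $\lambda_{\max}(A^*)=0$, so $A^*\in\cA_c$.

If $c\notin\cM$, then $W\preceq0$, so $\ip WA\ge0$ on $\cA_c$. By
\eqref{eq:Qexp}, $A^*$ is the unique minimizer. If $c\in\cM$ and $A\in\cA_c$,
take a unit vector $u$ with $u^TAu\ge0$. Then
$u^T(A-H)u\ge-u^THu\ge|\lambda_1|$. The choice $M=|\lambda_1|uu^T/(3\sigma^2)$
in the definition of $Q$ gives $Q(A-H)\ge\lambda_1^2/(6\sigma^2)=I_c$. Equality
forces $u$ to be a top eigenvector and $M$ to be optimal. This means that $M=W$
and $A=A^*$, with $u_1=u$.

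The claims on $J$ and $\cI_c$ now follow from \eqref{eq:J} and the formula for
the solution of least norm. Fourier inversion gives \eqref{eq:spec}, with
$\mathsf m(d\omega)=p(c)(2\pi)^{-d}|\mathcal FK(\omega)|^2d\omega$.
\end{proof}

The matrix $W$ is nonzero, with $W\succeq0$ at a mode and $W\preceq0$
otherwise. So \eqref{eq:spec} gives, for all $t\ne0$,
\begin{equation}\label{eq:order}
\nabla v^*(t)\prec A^*\ \text{ if }c\in\cM,\qquad
\nabla v^*(t)\succ A^*\ \text{ if }c\notin\cM .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
{\bf Upper bound:} By \eqref{eq:incl} and Lemma~\ref{lem:loc},
$\PP(\hat k_n<k)\le Ce^{-c_0R^2N}$ for every large $R$. Adding
Lemmas~\ref{lem:ldp} and \ref{lem:var}, we get
$\limsup N^{-1}\log\PP(\hat k_n\ne k)\le-I$.

{\bf Lower bound:} Take $c$ with $I_c=I$. For $0<\epsilon<1$ let
$v(t)=v^*(t)+\epsilon(v^*(t)-Ht)$, so that $v(0)=0$ and
$\cI_c(v)\le(1+\epsilon)^2I$.

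Suppose $c\notin\cM$. The eigenvalues of $A^*-H$ are
$-\lambda_1,\dots,-\lambda_r$ and $-\tau$, all negative. Hence
$\nabla v(0)=A^*+\epsilon(A^*-H)\prec0$. The potential of every field close to
$v$ in $E$ therefore has a local maximum inside $\BB_R$.

Suppose $c\in\cM$. Then $v=\nabla f$ for the even function
$f(t)=\frac12t^THt+(1+\epsilon)p(c)(K*w)(t)$. Since $K*w$ is bounded,
$f<f(0)$ on $\partial\BB_R$ if $R$ is large. By \eqref{eq:order},
\[
\nabla^2f(t)\preceq\nabla^2f(0)
=H+\tfrac13(1+\epsilon)|\lambda_1|(\Id+2u_1u_1^T).
\]
The right side is negative definite on $u_1^\perp$, so $f\le f(0)$ on that
hyperplane. On the other hand $u_1^T\nabla^2f(0)u_1=\epsilon|\lambda_1|>0$, so
$f(\pm su_1)>f(0)$ for small $s>0$. In each of the two half balls, the maximum
of $f$ thus exceeds its maximum on the boundary. This persists for the
potential of every field close to $v$, which therefore has two local maxima.

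In either case $\hat k_n>k$ if $G_R$ holds and $V_c$ is in a fixed neighborhood
of $v$. For large $R$, Lemmas~\ref{lem:loc} and \ref{lem:ldp} give
$\liminf N^{-1}\log\PP(\hat k_n>k)\ge-(1+\epsilon)^2I$. Let $\epsilon\to0$.

{\bf Locations:} With probability tending to one, $\hat\cM_n$ consists of one
point $c+ht_c$ for each $c\in\cM$, where $V_c(t_c)=0$. Then
$|Ht_c|\le\sup_{\BB_R}|V_c(t)-Ht|=o(1)+O_P(N^{-1/2})$ by Lemmas~\ref{lem:conc}
and \ref{lem:loc}. With three bounded derivatives, Taylor's formula gives
$\E V_c(t)=Ht+O(h)$. Multiplying by $h$ proves part 2.
\end{proof}

\subsection{The asymptotic equivalent}

Now $m=5$, so that $E$ carries the $C^3$ norm. For $v\in E$ let
$\Omega(v)=\{t\in\BB_R:\nabla v(t)\in\cA_c\}$.

\begin{lem}\label{lem:inj}
There is a bounded open set $\cU\subset E$, containing all the minimizers in
Lemma~\ref{lem:var}, such that for each $v\in\cU$ we have
$\Omega(v)\subset\BB_1$ and $v$ is injective on $\Omega(v)$. If $c\in\cM$, then
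in addition $\nabla v(t)$ has at least $d-1$ negative eigenvalues for all $t$.
\end{lem}

\begin{proof}
The minimizers form a bounded set, so it suffices to treat a neighborhood of
each minimizer $v^*$. By \eqref{eq:order}, $\Omega(v^*)=\{0\}$. By compactness,
$\Omega(v)$ lies in any prescribed ball about $0$ once $v$ is close to $v^*$.
Differentiating \eqref{eq:spec} twice gives, for a unit vector $u$,
\begin{equation}\label{eq:third}
\partial_u^3(u\cdot v^*)(0)=-\int(u\cdot\omega)^4(\omega^TW\omega)\,
\mathsf m(d\omega).
\end{equation}
This is strictly positive if $c\notin\cM$ and strictly negative if $c\in\cM$.

Let $c\notin\cM$. For $v$ near $v^*$, we have $\partial_u^3(u\cdot v)>0$ for all
unit $u$, on a ball containing $\Omega(v)$. Take $s\ne t$ in $\Omega(v)$ and
$u=(t-s)/|t-s|$. Along the segment from $s$ to $t$, the function
$u^T\nabla v\,u$ is strictly convex, and it is nonpositive at both ends. It is
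therefore negative in between, and $u\cdot(v(t)-v(s))<0$.

Let $c\in\cM$. Write $t=(x,y)$ and $v=(v_1,v_2)$ along $u_1$ and $u_1^\perp$
(if $d=1$ the second components are absent). The matrix $A^*$ is negative
definite on $u_1^\perp$. By \eqref{eq:order}, $\partial_yv_2\prec0$ on $\BB_R$
for $v$ near $v^*$. This proves the last claim, and shows that $v_2(x,\cdot)$
is injective. For $(v,g,x)$ near $(v^*,0,0)$, the implicit function theorem
solves $v_2(x,y)=g$ by a $C^3$ function $y(x)$. Put $\varphi(x)=v_1(x,y(x))$.
Then $\varphi'(x)$ is the Schur complement of $\partial_yv_2$ in $\nabla v$, so
$(x,y(x))\in\Omega(v)$ if and only if $\varphi'(x)\ge0$.

For $v=v^*$ and $g=0$, the function $y$ is odd. Since $A^*$ is block diagonal,
$y'(0)=0$ and $\partial_yv_1^*(0)=0$. Hence
$\varphi'''(0)=\partial_x^3v_1^*(0)$, which is negative by \eqref{eq:third}.
As $\varphi'''(x)$ is continuous in $(v,g,x)$, the function $\varphi'$ is
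strictly concave on a fixed interval about $0$ for all $(v,g)$ near $(v^*,0)$.
Now suppose that $v$ is close to $v^*$ and takes the same value at two distinct
points of $\Omega(v)$. The points and the value are close to $0$, so both
points lie on one of these curves, with $\varphi'\ge0$ at each. Then
$\varphi'>0$ between them, and the two values of $v_1$ differ. This is a
contradiction.
\end{proof}

Put $\xi(t)=(V_c(t),\nabla V_c(t))=(h^2/N)\sum_i\psi(t-Y_i)$. Then
$\E e^{N\theta\cdot\xi(t)}=e^{NL_h(t,\theta)}$.

\begin{lem}\label{lem:llt}
As $h\to0$, $L_h^*(t,z)$ converges in $C^2$ on compact sets to
$\frac12(z-z_t)^T\Sigma^{-1}(z-z_t)$, where $z_t=(Ht,H)$. Let $\delta$ be a
fixed negative power of $N$ with $N\delta\to0$. Then, uniformly for $(t,z)$ in
compact sets,
\[
\PP\big(\xi(t)\in z+[-\tfrac\delta2,\tfrac\delta2)^q\big)\sim
\delta^q\,\frac{(N/2\pi)^{q/2}}{\sqrt{\det\Sigma}}\,e^{-NL_h^*(t,z)} .
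\]
\end{lem}

\begin{proof}
{\bf Step 1:} We have $L_h=h^{-d-4}\log(1+h^{d+4}\Lambda_h)$, where
\begin{equation}\label{eq:Lambda}
\Lambda_h(t,\theta)=\theta\cdot\E\xi(t)+\int
\frac{e^{h^2\theta\cdot\psi(t-y)}-1-h^2\theta\cdot\psi(t-y)}{h^4}\,p(c+hy)\,dy .
\end{equation}
Differentiate at most twice in $(t,\theta)$ and then replace $y$ by $t-y$. The
integrands are dominated by $C(|\psi|+|\nabla\psi|+|\nabla^2\psi|)$. Together
with Lemma~\ref{lem:loc}, this shows that
$L_h\to\theta\cdot z_t+\frac12\theta^T\Sigma\theta$ in $C^2$ on compact sets.
By convexity and the implicit function theorem, $\partial_\theta L_h=z$ has a
solution $\theta_h(t,z)$ that converges to $\Sigma^{-1}(z-z_t)$ in $C^1$ on
compact sets. The gradient of $L_h^*$ is
$(-\partial_tL_h(t,\theta_h),\theta_h)$, and the first claim follows.

{\bf Step 2:} It is enough to prove the second claim along any bounded sequence
$(t,z)=(t_n,z_n)$. Let $\tilde\PP$ have density proportional to
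$e^{N\theta_h\cdot\xi(t)}$ with respect to $\PP$. Under $\tilde\PP$ the $Y_i$
are still i.i.d., and
\[
Z=\sqrt N(\xi(t)-z)=(nh^d)^{-1/2}\sum_i\{\psi(t-Y_i)-\tilde\E\psi(t-Y_i)\}
\]
has mean zero and covariance $\partial_\theta^2L_h(t,\theta_h)\to\Sigma$. Its
summands tend to zero uniformly, so $Z$ converges in law to $N(0,\Sigma)$.
Put $\varepsilon=\sqrt N\delta$. Since $N\delta\to0$, the probability in the
lemma is equivalent to
$e^{-NL_h^*(t,z)}\,\tilde\PP(Z/\varepsilon\in[-\frac12,\frac12)^q)$.

{\bf Step 3:} We bound the characteristic function $\phi_n$ of $Z$. For each
unit $u\in\R^q$, the function $u\cdot\psi$ is nonzero and square integrable,
hence not constant. By compactness of the sphere there are finitely many cubes
in $\R^d$ with this property: for every unit $u$, some partial derivative of
$u\cdot\psi$ has modulus in $[c_0,C]$ throughout one of them. Let $\BB$ be a
ball containing these cubes. Change variables along the corresponding
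coordinate, and use that the integral of $1-\cos(sx-\alpha)$ in $x$ over an
interval of length $l$ is at least $l-|2\sin(sl/2)/s|$. This gives
\[
\inf_{\alpha\in\R}\int_\BB\{1-\cos(\zeta\cdot\psi(y)-\alpha)\}\,dy\ge
c_0\min(|\zeta|^2,1),\qquad\zeta\in\R^q .
\]
Under $\tilde\PP$ the density of $t-Y_1$ is at least $c_0h^d$ on $\BB$. Taking
for $\alpha$ the argument of $\tilde\E e^{i\zeta\cdot\psi(t-Y_1)}$, we see that
this expectation has modulus at most $1-c_0h^d\min(|\zeta|^2,1)$. Hence
\[
|\phi_n(s)|\le\exp\{-c_0\min(|s|^2,nh^d)\}.
\]

{\bf Step 4:} Let $g$ be continuous and integrable on $\R^q$, with a compactly
supported Fourier transform $\mathcal Fg$. Then
\[
\varepsilon^{-q}\,\tilde\E g(Z/\varepsilon)
=(2\pi)^{-q}\int\mathcal Fg(\varepsilon s)\,\phi_n(s)\,ds
\longrightarrow\frac{\int g}{(2\pi)^{q/2}\sqrt{\det\Sigma}} .
\]
Indeed, dominated convergence applies on $|s|^2\le nh^d$, and the rest is at
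most $C\varepsilon^{-q}e^{-c_0N}\to0$. It remains to place the indicator of the
unit cube between two such functions with integrals close to one. On the line,
the Beurling--Selberg functions $g_-\le g_+$ do this for an interval, with
$\int(g_+-g_-)$ arbitrarily small \citep{Vaaler}. In $\R^q$, use the majorant
$\prod_ig_+(x_i)$, and subtract $\sum_j(g_+-g_-)(x_j)\prod_{i\ne j}g_+(x_i)$
from it to get a minorant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
{\bf Asymptotic equivalent:} Choose $R$ so that the constant $c_0R^2$ of
Lemma~\ref{lem:loc} exceeds $1+\max_cI_c$. There are five steps. The first four
fix $c\in\cC$ and compare the indicator of $\{V_c\in\cE_c\}$ with a smoothed
count of wrong zeros. The last one converts wrong zeros into modes.

{\bf Step 1: the size of $\Pi_c$.} By Lemma~\ref{lem:llt}, $J_h\to J$ in $C^2$
on compact sets. Restricting the supremum in $L_h^*$ to $|\theta|\le1$ gives
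$J_h(t,A)\ge|A|-C$ for $t\in\BB_R$. With Lemma~\ref{lem:var}, these facts imply
that $I_c(h)\to I_c$ and that $I_c(h)$ is also the minimum of $J_h$ on
$\BB_R\times\cA_c$. They also imply the following.
\begin{itemize}
\item[($*$)] The integral of $|\det A|e^{-NJ_h}$ over the part of
$\BB_R\times\cA_c$ outside a fixed neighborhood of the minimizers of $J$ is at
most $e^{-(I_c+c_0)N}$.
\end{itemize}
Let $(t_h,A_h)$ minimize $J_h$, so that $t_h\to0$. Consider the $d+1$ matrices
$A_h\pm(2j/N)\Id$, $1\le j\le d+1$, with the plus sign if $c\in\cM$ and the
minus sign otherwise. They lie in $\cA_c$, and one of them has no eigenvalue in
$(-1/N,1/N)$. On a ball of radius $c_0/N$ about the pair formed by $t_h$ and
that matrix, we have $A\in\cA_c$, $|\det A|\ge c_0N^{-d}$ and
$J_h\le I_c(h)+C/N$. Therefore
\begin{equation}\label{eq:Pilow}
\Pi_c\ge c_0N^{-q-d}\,\Xi,\qquad\text{where }\Xi=N^{q/2}e^{-NI_c(h)} .
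\end{equation}
In particular $\Pi_c=e^{-(I_c+o(1))N}$. Set $\eta=N^{-q-d-1}$ and
$\delta=\eta^3$. By \eqref{eq:Pilow}, $\eta\,\Xi=o(\Pi_c)$.

{\bf Step 2: the smoothed count.} Let $\chi$ be a compactly supported Lipschitz
function with values in $[0,1]$, equal to one on a ball that contains
$\nabla v(t)$ in its interior for all $v\in\cU$ and $t\in\BB_R$. Put
$G(A)=|\det A|\,1\{A\in\cA_c\}\,\chi(A)$. This function is Lipschitz, because
the determinant vanishes on the boundary of $\cA_c$. With
$\square=[-\delta/2,\delta/2)^d$, define
\[
\Theta=\delta^{-d}\int_{\BB_R}1\{V_c(t)\in\square\}\,G(\nabla V_c(t))\,dt .
\]
Partition the symmetric matrices into cubes of side $\delta$. On each cube that
meets the support of $G$, both $G$ and $J_h(t,\cdot)$ vary by $O(\delta)$, and
$J_h\ge I_c(h)-C\delta$. Lemma~\ref{lem:llt} and ($*$) give
\begin{equation}\label{eq:ETheta}
\E\Theta=(1+o(1))\frac{(N/2\pi)^{q/2}}{\sqrt{\det\Sigma}}
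\int_{\BB_R}\!\int G(A)e^{-NJ_h(t,A)}dA\,dt+O(\delta\,\Xi)\sim\Pi_c .
\end{equation}

{\bf Step 3: nearly degenerate zeros.} Let $s(A)$ be the smallest modulus of an
eigenvalue of $A$. Let $F_c$ be the event that $V_c\in\cU$ and that some
$t_0\in\Omega(V_c)$ has $|V_c(t_0)|\le\eta$ and $s(\nabla V_c(t_0))\le\eta$.
As $\cU$ is bounded, on $F_c$ every $t$ within distance $\eta$ of $t_0$ has
$\xi(t)$ in
\[
\mathcal Z=\{(g,A):|g|\le C\eta,\ |A|\le C,\ s(A)\le C\eta,\
\dist(A,\cA_c)\le C\eta\}.
\]
For each $A$, the set $\{x\in\R:s(A+x\Id)\le C\eta\}$ has length $O(\eta)$.
Hence $\mathcal Z$ is covered by $O(\eta^{d+1}\delta^{-q})$ cubes of side
$\delta$. On these cubes $L_h^*(t,\cdot)\ge I_c(h)-C\eta$, and $N\eta\to0$.
By Fubini's theorem and Lemma~\ref{lem:llt},
\[
c_0\eta^d\,\PP(F_c)\le\int_{\BB_R}\PP(\xi(t)\in\mathcal Z)\,dt
\le C\eta^{d+1}\,\Xi .
\]
Thus $\PP(F_c)=o(\Pi_c)$.

{\bf Step 4: the count is an indicator.} Suppose $V_c\in\cU$. By
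Lemma~\ref{lem:inj} and the change of variables formula, $\Theta$ is the
fraction of $\square$ covered by $V_c(\Omega(V_c))$. In particular
$0\le\Theta\le1$. Suppose further that $F_c$ fails, and that $\Theta>0$ or
$V_c\in\cE_c$. Then some $t_0\in\Omega(V_c)$ has $V_c(t_0)\in\square$, and so
$s(\nabla V_c(t_0))>\eta$. On a ball of radius $c_0\eta$ about $t_0$, the matrix
$\nabla V_c$ stays within $\eta/2$ of $\nabla V_c(t_0)$ in operator norm. No
eigenvalue changes sign there, so the ball lies in $\Omega(V_c)$. By the
contraction proof of the inverse function theorem, its image contains the ball
of radius $c_0\eta^2/2$ about $V_c(t_0)$. That ball contains $\square$. Hence
$\Theta=1$ and $V_c\in\cE_c$. We have shown that
\[
\Theta=1\{V_c\in\cE_c\}\quad\text{on }\{V_c\in\cU\}\setminus F_c .
\]

To handle $V_c\notin\cU$, let $\cE^\epsilon$ be the closed set of fields $v$
with $|v|\le\epsilon$ somewhere on $\Omega(v)$. As $\epsilon\downarrow0$, the
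closed sets $\cE^\epsilon\setminus\cU$ decrease to $\cE_c\setminus\cU$. On the
last set $\cI_c>I_c$, by Lemma~\ref{lem:var}. Since $\cI_c$ has compact level
sets, its infimum on $\cE^\epsilon\setminus\cU$ exceeds $I_c$ for some fixed
$\epsilon>0$. By Lemma~\ref{lem:ldp},
$\PP(V_c\in\cE^\epsilon\setminus\cU)\le e^{-(I_c+c_0)N}$. We always have
$\Theta\le C\delta^{-d}$, and $\Theta=0$ unless $V_c\in\cE^\epsilon$. Therefore
\[
|\PP(V_c\in\cE_c)-\E\Theta|\le\PP(F_c)+C\delta^{-d}e^{-(I_c+c_0)N}=o(\Pi_c).
\]
Let $S_c=(G_R\cap\{V_c\in\cE_c\cap\cU\})\setminus F_c$. With \eqref{eq:ETheta}
and the choice of $R$, we obtain
\begin{equation}\label{eq:Sc}
\PP(S_c)\sim\PP(V_c\in\cE_c)\sim\Pi_c .
\end{equation}

{\bf Step 5: from wrong zeros to modes.} On $S_c$ the field $V_c$ has exactly
one wrong zero, and it is nondegenerate. If $c\notin\cM$, it is a local maximum,
and the only one in the ball. If $c\in\cM$, its Hessian has one positive and
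$d-1$ negative eigenvalues by Lemma~\ref{lem:inj}, so it contributes $-1$ to
\eqref{eq:degree}. Every other zero is a nondegenerate maximum, so there are
exactly two of them. In both cases the ball has exactly one extra mode.

For $c'\ne c$, Lemmas~\ref{lem:ldp} and \ref{lem:var} give
$\PP(V_c\in\cE_c,\,V_{c'}\in\cE_{c'})\le e^{-(I_c+I_{c'}-o(1))N}=o(\Pi_c)$.
So \eqref{eq:Sc} yields $\PP(\hat k_n=k+1)\ge(1-o(1))\sum_c\Pi_c$. The matching
upper bound for $\PP(\hat k_n\ne k)$ follows from \eqref{eq:incl}.

Finally, if $G_R$ holds and $V_c\notin\cE_c$ for all $c\notin\cM$, the
Hausdorff distance is at most $Rh$. If $S_c$ holds for some $c\notin\cM$, it is
at least $\dist(c,\cM)-Rh>\epsilon_0$. This completes part 1.

\medskip
{\bf Closed form:} Let $c$ be simple. Then $A^*$ is unique, and by ($*$) we may
integrate over a small neighborhood of $(0,A^*)$. The measure $dA$ is invariant
under orthogonal conjugation. In the eigenbasis of $H$, write
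\[
A=\begin{pmatrix}S+BD^{-1}B^T&B\\B^T&D\end{pmatrix},
\]
where $S$ is $r\times r$ and $D$ is close to
$D^*=\operatorname{diag}(\lambda_j-\tau)_{j>r}\prec0$. This change of variables
has Jacobian one, and $\det A=\det S\det D$. The condition $A\in\cA_c$ becomes
$S\ge0$ for a mode and $S\preceq0$ otherwise. On this cone, the linear form
$\ell(S)=\sum_{i\le r}W_{ii}S_{ii}$ is at least $c_0|S|$.

Put $x=(t,B,D-D^*)$. By \eqref{eq:J} and \eqref{eq:Qexp}, the differential of
$J$ in $S$ at the origin is $\ell$, and $J|_{S=0}=I_c+P(x)+O(|x|^3)$, where
\[
P(x)=\frac{|Ht|^2}{2\nu p(c)}
+\sum_{i\le r<j}\frac{\lambda_i-\lambda_j}{\tau-\lambda_j}\,
\frac{B_{ij}^2}{2\sigma^2}
+\frac1{4\sigma^2}\Big\{\tr(D-D^*)^2-\frac{(\tr(D-D^*))^2}{d+2}\Big\}.
\]
The quadratic form $P$ is positive definite because $c$ is simple. Since
$J_h\to J$ in $C^2$, the function $J_h|_{S=0}$ has a unique local minimizer
$x_h\to0$ near the origin. Moreover, for every $\epsilon>0$ there is a fixed
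neighborhood in which, for small $h$ and $S$ in the cone,
\[
\big|J_h(x,S)-J_h(x_h,0)-P(x-x_h)-\ell(S)\big|\le\epsilon\{P(x-x_h)+\ell(S)\}.
\]
It follows that $I_c(h)=J_h(x_h,0)$. Letting $\epsilon\to0$ after
$n\to\infty$, we get
\[
\Pi_c\sim\frac{(N/2\pi)^{q/2}}{\sqrt{\det\Sigma}}\,e^{-NI_c(h)}\,|\det D^*|
\int e^{-NP(x)}dx\int_{\rm cone}|\det S|\,e^{-N\ell(S)}dS .
\]
The Gaussian integral equals
\[
\frac{(2\pi\nu p(c)/N)^{d/2}}{|\det H|}
\Big(\frac{2\pi\sigma^2}N\Big)^{\frac{d(d+1)-r(r+1)}4}
\Big(\frac{2^{d-r}(d+2)}{r+2}\Big)^{1/2}
\prod_{i\le r<j}\Big(\frac{\tau-\lambda_j}{\lambda_i-\lambda_j}\Big)^{1/2}.
\]
The integral over the cone is the normalizing constant of a Wishart density:
\[
\pi^{r(r-1)/4}\prod_{j=1}^r\Gamma\Big(\frac{j+3}2\Big)
\prod_{i\le r}\Big(\frac{2\sigma^2}{N|\lambda_i-\tau|}\Big)^{(r+3)/2}.
\]
Multiplying these and using \eqref{eq:det} proves part 2.

\medskip
{\bf Second order:} Let $T=\nabla^3p(c)$. We expand \eqref{eq:Lambda}. For
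$\E\xi(t)$, split $p$ as in Lemma~\ref{lem:loc}, with a cutoff near $c$. The
distant part contributes $o(h^2)$ by the fourth moment condition, and Taylor's
formula applies to the rest. For the integral, use $\nabla p(c)=0$, the global
bound $|p(x)-p(c)|\le C|x-c|^2$ and dominated convergence. Uniformly on compact
sets, this gives
\[
L_h(t,\theta)=\theta\cdot\big\{z_t+h\big(b+\tfrac12T[t,t],\,T[t]\big)\big\}
+\tfrac12\theta^T\Sigma\theta+h^2L^{(2)}(t,\theta)+o(h^2).
\]
Here $L^{(2)}$ is a polynomial, and $L^{(2)}(0,(0,W))=\beta_c'$. The three
terms of $\beta_c'$ come from the bias of the Hessian, the quadratic term of
$p(c+hy)$ and the cubic term of the exponential.

Take Legendre transforms. With or without the last two terms, the maximizing
$\theta$ converges to $\theta_0(t,A)=\Sigma^{-1}(-Ht,A-H)$. Evaluating each of
the two suprema at the maximizer of the other gives
\[
J_h(t,A)=\frac{|Ht+hb+\frac h2T[t,t]|^2}{2\nu p(c)}+Q(A-H-hT[t])
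-h^2L^{(2)}(t,\theta_0(t,A))+o(h^2).
\]
On bounded subsets of $\BB_1\times\cA_c$ this is at least
$I_c+c_0|t|^2-Ch|t|-Ch^2$, while $J_h(0,A^*)\le I_c+Ch^2$. So the minimizers of
$J_h$ have $t=O(h)$, and we know that they have $A\to A^*$. For $t=hs$ with $s$
bounded and $A\to A^*$, equation \eqref{eq:Qexp} and $\ip W{T[s]}=e\cdot s$ give
\[
J_h(hs,A)=Q(A-H)+h^2\Big\{\frac{|Hs+b|^2}{2\nu p(c)}-e\cdot s-\beta_c'\Big\}
+o(h^2).
\]
The first term has minimum $I_c$ on $\cA_c$, at $A^*$. The expression in braces
has minimum $\beta_c$. This proves part 3.
\end{proof}

\subsection{The edge of the support}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Choose $\rho_0>0$ such that $|\nabla\rho|\ge c_0$ on $\{0\le\rho\le\rho_0\}$.
Then $\DD=\{\rho\ge\rho_0\}$ satisfies (P). Let $F$ be the event that
$\hat p_n$ has a local maximum outside $\DD$, and put $N_\gamma=nh^{d+\gamma}$.
We first prove, in three steps, that $0<I_\partial<\infty$ and
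\begin{equation}\label{eq:F}
N_\gamma^{-1}\log\PP(F)\to-I_\partial .
\end{equation}

{\bf Step 1: away from the edge.} Since $\Delta K(y)=(|y|^2-d)K(y)$, we have
$\Delta\hat p_n>0$ at distance more than $\sqrt d\,h$ from $\KK$. There are no
local maxima there.

Let $x\in\KK\setminus\DD$ have $\mathsf d=\dist(x,\partial\KK)\ge Rh$. By (B),
$\rho$ is comparable on $\KK$ to the distance from $\partial\KK$. With
$u=\nabla\rho(x)/|\nabla\rho(x)|$, we have $u\cdot\nabla\rho\ge c_0$ on a ball
of fixed radius about $x$. In
\[
u\cdot\nabla p_h(x)=\gamma\int K(y)\,(\rho_+^{\gamma-1}\,u\cdot\nabla\rho)(x-hy)\,dy,
\]
the integrand is thus nonnegative for $|y|\le c_0/h$, and it is at least
$c_0\mathsf d^{\gamma-1}$ for $|y|\le1/2$. The remaining part is
$O(e^{-c_0/h^2})$. Hence $|\nabla p_h(x)|\ge c_0\mathsf d^{\gamma-1}$. Also
$p(x+hy)\le C\mathsf d^\gamma(1+|y|)^\gamma$. Apply Lemma~\ref{lem:conc} with
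$v=Cnh^d\mathsf d^\gamma$ and threshold $c_0nh^{d+1}\mathsf d^{\gamma-1}$. The
probability that $\nabla\hat p_n$ vanishes somewhere in a given cube of side
$h$ containing $x$ is at most $C\exp(-c_0nh^{d+2}\mathsf d^{\gamma-2})$. So the
probability of a critical point anywhere in this region is at most
\begin{equation}\label{eq:far}
Ch^{-d}\exp(-c_0R^{\gamma-2}N_\gamma),
\end{equation}
with $c_0$ independent of $R$.

{\bf Step 2: an LDP at the edge.} Let $x_n\in\partial\KK$ converge to $x_0$,
and put
\[
U_n(t)=h^{1-\gamma}\nabla\hat p_n(x_n+ht)
=N_\gamma^{-1}\sum_i\nabla K\big(t-(X_i-x_n)/h\big),
\]
an element of the space of $C^1$ gradient fields on $\BB_{2R}$. We have
$h^{-\gamma}p(x_n+hy)\to f_0(y):=(\nabla\rho(x_0)\cdot y)_+^\gamma$, and the
left side is at most $C|y|^\gamma$. So $\E U_n$ is bounded in $C^2$, and
Lemma~\ref{lem:conc} with $v=CN_\gamma$ gives exponential tightness at speed
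$N_\gamma$. With $g_\ell$ as in the proof of Lemma~\ref{lem:ldp}, dominated
convergence gives
\[
N_\gamma^{-1}\log\E e^{N_\gamma\ell(U_n)}\to\int(e^{g_\ell}-1)f_0 .
\]
This limit is finite and Gateaux differentiable. Hence $U_n$ satisfies the LDP,
and its Legendre transform $\cI$ is the convex good rate function. The rate
$\cI$ vanishes only at $v_0=\nabla K*f_0$. That field has no zero, because
$\nabla\rho(x_0)\cdot v_0>0$.

Let $\cE$ be the closed set of fields with $v(t)=0$ and $\nabla v(t)\preceq0$
for some $t\in\BB_{2R}$. For fixed $t$, the contraction principle and the
G\"artner--Ellis theorem in $\R^q$ give the same rate function for
$(U_n(t),\nabla U_n(t))$. Therefore
\[
\inf\{\cI(v):v(t)=0,\nabla v(t)=A\}
=\sup_\theta\Big\{\theta\cdot(0,A)-\int(e^{\theta\cdot\psi(t-y)}-1)f_0(y)\,dy\Big\}.
\]
If $f_0(t)=0$ this is infinite. To see this, take
$\theta=(-\lambda\nabla\rho(x_0),0)$ with $\lambda\to\infty$, and note that
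$\nabla\rho(x_0)\cdot\nabla K(t-y)>0$ wherever $f_0(y)>0$. By rotation,
translation along the hyperplane and rescaling of $A$, we conclude that
$\inf_\cE\cI=|\nabla\rho(x_0)|^\gamma j_\gamma(R)$, where $j_\gamma(R)$ is
\eqref{eq:j} with $s$ restricted to $(0,2R]$. Since $\cI$ is good and
$v_0\notin\cE$, we have $j_\gamma(R)>0$. Also $j_\gamma(R)\downarrow j_\gamma$
as $R\to\infty$.

Cover the $Rh$-neighborhood of $\partial\KK$ by $O(h^{-d})$ balls of radius
$2Rh$ centered on $\partial\KK$. Let $x_n$ be the center of the ball most likely
to contain a local maximum, and pass to convergent subsequences. The LDP upper
bound, \eqref{eq:far} and $\log(1/h)=o(N_\gamma)$ give
\begin{equation}\label{eq:Fup}
\limsup N_\gamma^{-1}\log\PP(F)\le
-\min\Big\{j_\gamma(R)\min_{\partial\KK}|\nabla\rho|^\gamma,\ c_0R^{\gamma-2}\Big\}<0 .
\end{equation}

{\bf Step 3: the lower bound.} Let $x_n=x_0$ minimize $|\nabla\rho|$ on
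$\partial\KK$. Fix $t$ with $f_0(t)>0$ and take $R>|t|$. Let $g_0$ be the
indicator of a small ball about the origin. Then $K*g_0$ is radial, with a
negative definite Hessian at $0$. For large $\lambda$, the inverse function
theorem gives $t'$ with $\lambda\nabla(K*g_0)(t-t')=-v_0(t)$, and $t'\to t$ as
$\lambda\to\infty$. Put $f_1=f_0+\lambda g_0(\cdot-t')$ and $v_1=\nabla K*f_1$.
For large $\lambda$ we have $v_1(t)=0$ and $\nabla v_1(t)\prec0$. The function
$f_1-f_0$ is bounded, with compact support in $\{f_0>0\}$. Maximizing pointwise
in the definition of $\cI$ gives
\[
\cI(v_1)\le\int\{f_1\log(f_1/f_0)-f_1+f_0\}<\infty .
\]
In particular $I_\partial<\infty$.

Now let $v$ be any field with $v(t)=0$ and $\nabla v(t)\preceq0$. For
$0<\epsilon<1$, the field $(1-\epsilon)v+\epsilon v_1$ has a zero at $t$ with a
negative definite Jacobian. The event $F$ occurs whenever $U_n$ is close enough
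to it. By the LDP lower bound and convexity,
\[
\liminf N_\gamma^{-1}\log\PP(F)\ge-(1-\epsilon)\cI(v)-\epsilon\,\cI(v_1).
\]
Let $\epsilon\to0$ and optimize over $v$ and $t$. The lower limit is at least
$-I_\partial$. Comparison with \eqref{eq:Fup} shows that $I_\partial>0$, and
letting $R\to\infty$ in \eqref{eq:Fup} proves \eqref{eq:F}.

{\bf Step 4: conclusion.} Let $\hat k_\DD$ be the number of local maxima of
$\hat p_n$ in $\DD$. Then
\[
\max\big\{\PP(\hat k_\DD>k),\ \PP(F)-\PP(\hat k_\DD<k)\big\}
\le\PP(\hat k_n\ne k)\le\PP(\hat k_\DD\ne k)+\PP(F).
\]
If $\gamma\ge4$, then $N_\gamma\le N$, so $\PP(\hat k_\DD<k)=o(\PP(F))$ by
Theorem~\ref{thm:exponent}. That theorem and \eqref{eq:F} give the stated
exponent. If $\gamma<4$, then $N_\gamma/N\to\infty$, so
$N^{-1}\log\PP(F)\to-\infty$. Outside $F$, all local maxima lie in $\DD$, and
the conclusions of Theorems~\ref{thm:exponent} and \ref{thm:exact} carry over.
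\end{proof}

\end{document}
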